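# Testing $k$-Linearity: A Lower Bound by Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blais and Kane proved that $k-O(k^{2/3})$ queries are needed to test whether $f:\mathbb F_2^n\to\mathbb F_2$ is a sum of exactly $k\le n/2$ variables. Their proof uses Fourier analysis and Krawtchouk polynomials. We give a short, self-contained proof that uses neither and yields the stronger bound $k-O(\log k)$. The chain rule for entropy finds one nearly unbiased coordinate. Cutting at that coordinate gives an injection that sends most $k$-linear functions to $(k+2)$-linear functions on which the tester receives the same answers. The method also gives a non-adaptive lower bound of $2k-O(\log k)$, in which the logarithmic loss is unavoidable.

## 1 Introduction

How many evaluations of a linear function does it take to count its variables? A function $f:\mathbb F_2^n\to\mathbb F_2$ is *$k$-linear* if it is the sum of exactly $k$ of its variables. A *$q$-query $\epsilon$-tester* for $k$-linearity is a randomized algorithm that evaluates $f$ on at most $q$ inputs. It must accept with probability at least $2/3$ when $f$ is $k$-linear. It must accept with probability at most $1/3$ when $f$ is *$\epsilon$-far* from $k$-linear, that is, when $f$ differs from each $k$-linear function on at least an $\epsilon$ fraction of the inputs. The tester is *non-adaptive* if its queries do not depend on earlier answers.

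Throughout, $0<\epsilon\le 1/2$ and logarithms are to base 2. Distinct linear functions differ on half of all inputs, so every tester distinguishes $k$-linear from $(k+2)$-linear functions with probability at least $2/3$.

**Previous work.** Fischer et al. [6] proved the first lower bounds for this problem. Goldreich [7] conjectured that $\Omega(k)$ queries are necessary for all $k\le n/2$. Blais, Brody, and Matulef [2] derived the conjecture from the communication lower bound for set disjointness. Tell [12] later derived it from a theorem of Linial and Samorodnitsky [9] on weights in large subspaces. When $n$ is at least of order $k^2$, the lower bound improves to $\Omega(k\log k)$. This was shown by Buhrman et al. [4] for non-adaptive testers and by Sağlam [11] in general.

The main theorem of Blais and Kane [3, Theorem 1] is the lower bound $k-O(k^{2/3})$ for all $1\le k\le n/2$. To our knowledge, theirs is the only earlier proof of this bound. It estimates the Fourier spectrum of a pushforward of Hamming layers, using several identities for Krawtchouk polynomials and a monotonicity property obtained from an integral representation.

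**Our results.** We give an elementary proof of the Blais–Kane theorem, with a smaller error term.

**Theorem 1.** *Let $2\le k\le n/2$. Distinguishing $k$-linear from $(k+2)$-linear functions with probability at least $2/3$ requires at least $k-648\log(2k+1)$ queries. The same bound therefore holds for testing $k$-linearity.*

For $k=1$ the testing bound is trivial, so Theorem 1 contains the theorem of [3] over its whole range. For the distinguishing problem it is optimal up to the logarithmic term, since $k+1$ queries suffice when $n=2k$ [3, Theorem 4].

The same ingredients handle non-adaptive algorithms.

**Theorem 2.** *Let $2\le k\le n/2$. A non-adaptive algorithm for either task in Theorem 1 requires at least $2k-324\log(12k+6)$ queries.*

A standard learning argument shows that this error term has the right order.

**Theorem 3.** *When $n=2k$, there is a non-adaptive $\epsilon$-tester for $k$-linearity that makes $2k-\frac12\log k+O(1/\epsilon)$ queries.*

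*Remark 1.* Theorem 2 implies the non-adaptive bound $2k-o(k)$ announced in the abstract of [3]. Theorem 3 shows that the sharper form $2k-O(1)$, stated as [3, Theorem 2], cannot hold. Appendix D of that paper takes $\big(2^{-n}\binom{n}{n/2-1}\big)^2$ to have order $n^{-1/2}$, whereas it has order $n^{-1}$. This does not affect their main theorem.

**Implications.** The lower bounds that Blais and Kane obtain for other properties use only the hardness of distinguishing $k$-linear from $(k+2)$-linear functions, so they inherit the improved error term. For example, $k$-juntas, depth-$k$ decision trees, and functions of Fourier degree at most $k$ each require $k-O(\log k)$ queries to test.

**Our techniques.** Let $W_k\subseteq\mathbb F_2^n$ be the set of vectors of Hamming weight $k$. As in [3], the lower bound reduces to comparing the intersections of an affine subspace with $W_k$ and with $W_{k+2}$. A one-sided comparison is enough.

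**Lemma 1.** *Let $V\subseteq\mathbb F_2^n$ be an affine subspace of codimension at most $q<n/2$ that meets $W_k$, and let $\Delta_V=\log\big(|V|/|V\cap W_k|\big)$. Then*
$$
|V\cap W_{k+2}|\ \ge\ \Big(1-12\sqrt{\tfrac{\Delta_V}{n-2q}}\Big)\,|V\cap W_k|.
$$

On $V$, at most $q$ coordinates are determined by the coordinates to their left, and at most $q$ by those to their right. This accounts for the quantity $n-2q$. When $\Delta_V$ is small, one of the remaining coordinates is nearly unbiased on $V\cap W_k$, whichever side of it is revealed. We can then usually alter either side so that it gains one unit of weight and has the same effect on the equations of $V$ as flipping that coordinate. If we alter both sides, the two effects cancel and the weight rises by two.

These steps have precedents. Using entropy to find a nearly unbiased coordinate, and then recombining two halves of an input, is the strategy of the disjointness lower bounds of Razborov [10] and Bar-Yossef et al. [1]. The closest argument in spirit is that of Sağlam [11]. He applies the chain rule forwards and backwards along a random walk, and inserts two cancelling steps to compare walks of lengths $t$ and $t+2$. Grouping prefixes by their partial syndromes comes from trellis decoding [13]. Our contribution is the injection in Lemma 1 and the two-sided choice of the cutting coordinate, which together give the exact leading constant.

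## 2 Preliminaries

**Notation.** We write $|x|$ for the Hamming weight of $x$. We write $x_{<j}$ and $x_{>j}$ for the parts of $x$ before and after coordinate $j$.

**Entropy.** We use basic properties of the Shannon entropy $H$ (see [5]), chiefly the chain rule $H(X)=\sum_j H(X_j\mid X_{<j})$. For a random bit $B$ and a discrete random variable $Y$, define
$$
\operatorname{bias}(B\mid Y)=\sum_y\big|\Pr[B=0,\,Y=y]-\Pr[B=1,\,Y=y]\big|.
$$
The following is a form of Pinsker's inequality.

**Fact 4.** $\operatorname{bias}(B\mid Y)^2\le 2\big(1-H(B\mid Y)\big)$.

*Proof.* Let $h$ be the binary entropy function and let $\phi(t)=1-h(\frac{1+t}2)$. Then $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\frac1{(1-t^2)\ln 2}\ge1$, so $t^2\le2\phi(t)$ on $[-1,1]$. With $T=\mathbf E[(-1)^B\mid Y]$,
$$
\operatorname{bias}(B\mid Y)^2=(\mathbf E|T|)^2\le\mathbf E[T^2]\le 2\,\mathbf E[\phi(T)]=2\big(1-H(B\mid Y)\big).\qquad\square
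$$

## 3 Proof of the General Lower Bound

*Proof (of Theorem 1).* By considering only functions of the first $2k$ variables, we may assume that $n=2k$. Identify each linear function with its coefficient vector $x\in\mathbb F_2^n$, so that a query $z$ returns $x\cdot z$.

Suppose that the algorithm makes at most $q<k$ queries, and fix its random choices. Its possible sequences of answers partition $\mathbb F_2^n$ into affine subspaces $V$ of codimension at most $q$, each wholly accepted or wholly rejected. Let $p_w$ be the accepted fraction of $W_w$. The sums below run over the parts $V$ that meet $W_k$, and the weights $\mu_V=|V\cap W_k|/|W_k|$ add up to 1. Since $|W_{k+2}|\le|W_k|$, Lemma 1 gives
$$
p_k-p_{k+2}\le\sum_{V\text{ accepted}}\frac{|V\cap W_k|-|V\cap W_{k+2}|}{|W_k|}
\le\frac{12}{\sqrt{n-2q}}\sum_V\mu_V\sqrt{\Delta_V}.
$$
The square root and the logarithm are concave, and $W_k$ is the largest of the $n+1$ layers of the cube. Hence
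$$
\sum_V\mu_V\sqrt{\Delta_V}\le\sqrt{\log\sum_V\frac{|V|}{|W_k|}}\le\sqrt{\log\frac{2^n}{|W_k|}}\le\sqrt{\log(n+1)}.
$$
The average of $p_k-p_{k+2}$ over the random choices is at least $1/3$. Therefore $n-2q\le 36^2\log(n+1)$, that is, $q\ge k-648\log(2k+1)$. $\square$

*Proof (of Lemma 1).* Let $X$ be uniform on $S=V\cap W_k$, and let $d\le q$ be the codimension of $V$.

*Step 1: choosing a coordinate.* By Gaussian elimination, $V$ is defined by $d$ equations whose last variables are distinct. Let $A$ be the set of indices of these variables. For $j\in A$ we have $H(X_j\mid X_{<j})=0$, so the chain rule gives
$$
\sum_{j\notin A}\big(1-H(X_j\mid X_{<j})\big)=(n-d)-\log|S|=\Delta_V.
$$
Reversing the order of the coordinates gives a set $A'$ of size $d$ such that
$$
\sum_{j\notin A'}\big(1-H(X_j\mid X_{>j})\big)=\Delta_V.
$$
All terms are nonnegative, and at least $n-2q$ indices occur in both sums. Fix such an index $j$ whose two terms total at most $2\Delta_V/(n-2q)$. By Fact 4,
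$$
\operatorname{bias}(X_j\mid X_{<j})\le\eta
\quad\text{and}\quad
\operatorname{bias}(X_j\mid X_{>j})\le\eta,
\qquad\text{where }\eta=2\sqrt{\tfrac{\Delta_V}{n-2q}}.\tag{1}
$$

*Step 2: the injection.* Write $V=\{x:Mx=b\}$, and let $m_i$ be the $i$th column of $M$. In the group $\mathbb F_2^d\times\mathbb Z$, set $g_i=(m_i,1)$, and note that $2g_i=(0,2)$. Define the *signature* of $x$ to be
$$
\sigma(x)=\sum_{i:\,x_i=1}g_i=(Mx,|x|).
$$
Thus $V\cap W_w$ is the set of vectors with signature $(b,w)$. Split $x=(u,c,v)$ into its *prefix* $u=x_{<j}$, the bit $c=x_j$, and its *suffix* $v=x_{>j}$. Define $\sigma(u)$ and $\sigma(v)$ by the same sum over their own coordinates, so that $\sigma(x)=\sigma(u)+c\,g_j+\sigma(v)$.

Let $L_s$ be the list of all prefixes with signature $s$, in lexicographic order. If $u$ is the $r$th entry of $L_s$, let $u^+$ be the $r$th entry of $L_{s+g_j}$. If there is no such entry, call $u$ *stuck*. The map $u\mapsto u^+$ is injective where it is defined. Define $v^+$ and stuck suffixes in the same way. Then
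$$
(u,c,v)\longmapsto(u^+,c,v^+)
$$
is injective and adds $2g_j=(0,2)$ to the signature. It therefore sends every element of $S$ with neither part stuck into $V\cap W_{k+2}$. It remains to show that $X$ has a stuck part with probability at most $6\eta$.

*Step 3: few vectors are stuck.* Fix a suffix $v$, and let $s=(b,k)-g_j-\sigma(v)$. Then
$$
(u,1,v)\in S\iff u\in L_s,\qquad\qquad (u,0,v)\in S\iff u\in L_{s+g_j}.
$$
The list $L_s$ has at most $\big||L_s|-|L_{s+g_j}|\big|$ stuck entries. Dividing by $|S|$, we get
$$
\Pr[X_{<j}\text{ stuck},\,X_j=1,\,X_{>j}=v]\le\big|\Pr[X_j=1,\,X_{>j}=v]-\Pr[X_j=0,\,X_{>j}=v]\big|.
$$
Summing over $v$ and applying (1) gives $\Pr[X_{<j}\text{ stuck},\,X_j=1]\le\eta$. Whether a prefix is stuck depends only on the prefix, so (1) also gives
$$
\Pr[X_{<j}\text{ stuck},\,X_j=0]\le\Pr[X_{<j}\text{ stuck},\,X_j=1]+\operatorname{bias}(X_j\mid X_{<j})\le2\eta.
$$
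The prefix of $X$ is thus stuck with probability at most $3\eta$. By symmetry, so is the suffix. $\square$

This completes the proof of the main theorem.

## 4 Non-Adaptive Lower Bound

When the queries are fixed in advance, we need only one set of $q$ exceptional coordinates in place of two. This doubles the bound.

*Proof (of Theorem 2).* Again take $n=2k$, fix the random choices, and let $p_w$ be the accepted fraction of $W_w$. Suppose that there are $q<n$ queries, and let them be the rows of a matrix $M$ of rank $d\le q$. Let $J$ index the $n-d$ columns outside some column basis of $M$. Then $x$ is determined by $Mx$ and $(x_j)_{j\in J}$.

Fix $w\in\{k,k+1,k+2\}$, let $X$ be uniform on $W_w$, and set $\beta_{w,j}=\operatorname{bias}(X_j\mid MX)$. Subadditivity of entropy gives
$$
\log|W_w|\le d+\sum_{j\in J}H(X_j\mid MX).
$$
Also $|W_w|\ge\frac{k(k-1)}{(k+1)(k+2)}|W_k|\ge\frac{2^n}{6(n+1)}$. By Fact 4, $\sum_{j\in J}\beta_{w,j}^2\le2\log(6n+6)$. Adding these bounds for the three values of $w$, we can fix $j\in J$ with
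$$
\beta_{k,j}^2+\beta_{k+1,j}^2+\beta_{k+2,j}^2\le\frac{6\log(6n+6)}{n-q}.\tag{2}
$$

Define $g_j$ and $\sigma(x)=(Mx,|x|)$ as before. Let $N(s)$ be the number of vectors with signature $s$, and let $D(s)=\sum_{x:\,\sigma(x)=s}(-1)^{x_j}$. Changing $x_j$ from 0 to 1 is a bijection that adds $g_j$ to the signature, so $N(s)+D(s)=N(s+g_j)-D(s+g_j)$. Applying this twice,
$$
N(s+2g_j)-N(s)=D(s)+2D(s+g_j)+D(s+2g_j).
$$
Take $s=(b,k)$, so that $s+2g_j=(b,k+2)$. Since $\sum_b|D(b,w)|=\beta_{w,j}|W_w|$ and $|W_w|\le|W_k|$, we obtain
$$
p_k-p_{k+2}\le\sum_{b\in\mathbb F_2^q}\frac{|N(b,k)-N(b,k+2)|}{|W_k|}
\le\beta_{k,j}+2\beta_{k+1,j}+\beta_{k+2,j}
\le6\sqrt{\frac{\log(6n+6)}{n-q}},
$$
where the last step uses (2) and the Cauchy–Schwarz inequality. The left side averages to at least $1/3$ over the random choices, so $n-q\le324\log(6n+6)$. $\square$

## 5 Upper Bound

The tester below is an instance of the reduction from testing to proper learning due to Goldreich, Goldwasser, and Ron [8].

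*Proof (of Theorem 3).* Query $f$ on two batches of independent uniform inputs, of sizes $q_1=\lceil\log\binom{2k}{k}\rceil+2$ and $q_2=\lceil2/\epsilon\rceil$. Accept if exactly one $k$-linear function agrees with $f$ on the first batch, and that function also agrees with $f$ on the second batch. Otherwise reject.

If $f$ is $k$-linear, each other $k$-linear function survives the first batch with probability $2^{-q_1}$. By the union bound, the tester accepts with probability at least $3/4$. If $f$ is $\epsilon$-far from $k$-linear, any candidate from the first batch survives the second with probability at most $(1-\epsilon)^{q_2}\le e^{-2}<1/3$. The query bound follows from $\binom{2k}{k}\le4^k/\sqrt k$. $\square$
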